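\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Stretched-Exponential Cost of Linear Time-Invariant Consensus
over Dense Networks with Asymmetric Zero-Mean Gaussian Multipath}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors that all transmit at once can reach consensus over multipath channels
whose paths combine coherently. We ask whether local equalization can replace
coherence. Each of $N$ nodes transmits its state and processes the received
superposition with its own linear time-invariant filter. The filters may have any
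order and may be designed with full knowledge of every channel. The taps are
independent real zero-mean Gaussian variables with reciprocal variances and delays,
and each delay spread is comparable to the largest delay. The mean link powers form
a positive semidefinite kernel with row sums of order one and entries at most
$1/\Delta$. We prove that, with high probability, \emph{every} such design that
reaches consensus has convergence time, overshoot or noise gain at least
$N^{-1}\exp(c(\Delta/\log N)^{1/9})$. For a fully connected network with equal link
powers, the least possible cost lies between $\exp(N^{1/9-o(1)})$ and
$\exp(N^{5/6+o(1)})$. If a common line-of-sight component is added to that network,
the Rician factor at which polynomial cost becomes attainable is of order
$(\log N)/N$.
\end{abstract}

\section{Introduction}

Scutari and Barbarossa \cite{SB} proposed a consensus mechanism that needs no
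collision avoidance. Every sensor drives a first-order linear system with the sum of
the signals it hears, each distorted by its own multipath channel. They proved
exponential convergence, for asymmetric links and arbitrary bounded delays, when every
link has positive gain at zero frequency and the channels satisfy a low-pass
inequality. They single out the positivity as the real restriction, and it fails for
about half of the links when the scattering has no line of sight.

The usual remedy for multipath is an equalizer, and classical control theory gives
reason to try one. A matrix with nonzero leading principal minors can be stabilized
by diagonal gains \cite{FF}. A plant without unstable fixed modes can be stabilized by
local dynamic compensators \cite{WD,CM}. These results do not say how long convergence
takes, and the mechanism of \cite{SB} is useful only if it converges within the
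coherence time of the channels.

Later work on over-the-air consensus either keeps the gains positive \cite{MSR} or
turns to nonlinear energy detection \cite{Mic,Yang,DCL}. The theory of signed networks
gives conditions for a prescribed Laplacian to yield consensus \cite{Fon}. Known
obstructions to scaling concern gains that are not retuned as the network grows
\cite{TBS}, or local feedback on lattices \cite{TMSB}. Recent results on static output
feedback construct special plants whose stabilizing gains need very many bits
\cite{ACNT,Liu}. To our knowledge, no lower bound was known for a typical fading
network when every node may use a different filter, of unrestricted order, tuned to
the realized channels. Counting design parameters cannot give one, because there are
infinitely many.

This paper makes three contributions, all for the Gaussian model of Section 3 and for
nodes that transmit their states. i) When each node hears many comparably strong
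neighbors and the line of sight is weak, we prove a stretched-exponential lower bound
on the product of convergence time and peak factor (a bound on overshoot and noise
gain). It holds for all local linear time-invariant (LTI) filters at once, it covers
multihop networks, and it applies even if the network only has to agree on the value
of one sensor. ii) For fully connected networks with equal link powers, we construct
filters whose cost is also a stretched exponential. The two exponents do not match.
iii) For the same networks, we find up to a constant factor the line-of-sight strength
needed for polynomial cost. Above it, the unmodified algorithm of \cite{SB} already
has polynomial cost.

\section{How to Seek Consensus with Local Linear Filters}

Node $i$ holds a number $g_i$, computed from its measurement, and transmits its state
$x_i(t)$. The channel from $j$ to $i$ and the in-degree of node $i$ are
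\[
H_{ij}(s)=\sum_{l=1}^L a_{ij}^{(l)}e^{-s\tau_{ij}^{(l)}},\qquad H_{ii}=0,\qquad
d_i=\sum_j H_{ij}(0),
\]
with delays in $[0,\tau]$. The algorithm of \cite{SB} is
\begin{equation}\label{sb}
\dot x_i(t)=g_i+k_i\sum_{j\ne i}\sum_{l=1}^L
a_{ij}^{(l)}\bigl(x_j(t-\tau_{ij}^{(l)})-x_i(t)\bigr),
\end{equation}
with constant gains $k_i>0$. We let each node use any LTI rule. For a network that
starts at rest, such a rule reads, in Laplace transforms,
\begin{equation}\label{lti}
\hat x_i(s)=F_i(s)\Bigl[\sum_j H_{ij}(s)\hat x_j(s)+\hat n_i(s)\Bigr]+Q_i(s)\,g_i ,
\end{equation}
where $n_i$ is the receiver noise. The filters $F_i,Q_i$ are causal, and their transfer
functions are meromorphic in $\C_+=\{\re s>0\}$. They may be irrational or unstable,
and they may depend on all taps and delays in the network. System (\ref{sb}) is the case
$F_i=k_i/(s+k_id_i)$, $Q_i=1/(s(s+k_id_i))$. With $F=\diag(F_i)$, the transfer matrix
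from the noise to the states is
\[
\Gamma(s)=(I-F(s)H(s))^{-1}F(s).
\]

\noindent\textbf{The cost of consensus.} As in \cite{SB}, agreement is sought on the
state derivatives. That choice was made to obtain exponential convergence together with
bounded noise amplification. The next definition quantifies both properties.

\begin{definition}
Let $M\ge1$ and $0<r\le1/\tau$. System (\ref{lti}) \emph{synchronizes with rate $r$ and
peak factor $M$} if:

\noindent\textbf{b1)} there is $\gamma\in\mathbb R^N$ with $\|\gamma\|_1\ge1/2$ such that,
without noise and for every $g$, the states are absolutely continuous, $x(0)=0$, and
\[
|\dot x_i(t)-\gamma^Tg|\le Me^{-rt}\|g\|_\infty\qquad\text{for all $i$ and $t>0$;}
\]

\noindent\textbf{b2)} $\Gamma$ is analytic in $\C_+$, and $\|s\Gamma(s)\|\le M/\tau$ there.

\noindent The \emph{cost} of the design is $M/(r\tau)$.
\end{definition}

Here $\|\cdot\|$ is the spectral norm. Condition b2) bounds the energy gain from the
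noise to the derivatives. The condition on $\gamma$ only fixes the scale of the
consensus value. It allows the average, every weighted average, and the value of a single
leader. Consensus on the states is also covered, after dividing each $Q_i$ by $s$.

\section{Lower and Upper Bounds on the Cost of Consensus}

We use the following conditions on the channels, with $N\ge2$.

\smallskip
\noindent\textbf{a1)} The taps $a_{ij}^{(l)}$ are independent real Gaussian variables with
means $m_{ij}^{(l)}$ and variances $v_{ij}^{(l)}$. The variances and the delays are
symmetric in $i,j$. The Rician factors of the paths entering each node $i$ satisfy
$\sum_{j,l}(m_{ij}^{(l)})^2/v_{ij}^{(l)}\le\mu^2$, where $0/0=0$.

\noindent\textbf{a2)} The scattered powers $S_{ij}=\sum_lv_{ij}^{(l)}$ are the off-diagonal
entries of a positive semidefinite matrix $S$ with all entries at most $1/\Delta$ and all
row sums in $[\kappa,1]$, where $\kappa>0$.

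\noindent\textbf{a3)} On every link with $S_{ij}>0$, the delays, weighted by
$v_{ij}^{(l)}/S_{ij}$, have standard deviation at least $\varsigma\tau$.

\smallskip
The two directions of a link thus have the same power-delay profile but fade
independently. The parameter $\Delta$ is the effective number of neighbors, and $\mu=0$
means that there is no line of sight.

\begin{theorem}\label{main}
Assume a1)--a3). There is $c>0$, depending only on $\kappa$, such that the following holds
with probability at least $1-2\exp(-cNe^{-\mu^2})$. Every choice of filters for which
(\ref{lti}) synchronizes with rate $r$ and peak factor $M$ satisfies
\begin{equation}\label{bound}
\log\frac{MN}{r\tau}\ \ge\ c\,\varsigma^{2/3}e^{-2\mu^2}
\Bigl(\frac{\Delta}{\log N}\Bigr)^{1/9}.
\end{equation}
If a3) is replaced by the condition that all delays vanish, the same holds with
$\varsigma=1$, and $\tau$ may be any time unit.
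\end{theorem}

Call the network \emph{homogeneous} if a1) holds with $L\le N$, $S_{ij}=1/N$ for all
pairs, and $m_{ij}^{(l)}=\mu v_{ij}^{(l)}$. Then a2) holds with $\Delta=N$ and $\kappa=1$,
and each gain $H_{ij}(0)$ has Rician factor $\mu^2/N$.

\begin{theorem}\label{upper}
In a homogeneous network, the following hold with probability tending to one as
$N\to\infty$.

\noindent i) If $2\sqrt{\log N}\le\mu\le N$, system (\ref{sb}) with a suitable common gain
synchronizes at cost at most $N^C$, where $C$ is an absolute constant.

\noindent ii) If $0\le\mu\le2\sqrt{\log N}$, there are real filters, depending on the
channels, for which (\ref{lti}) synchronizes to the value $g_N$ at cost at most
$\exp(N^{5/6}\log^4N)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{main} and \ref{upper}] See the Appendix. \end{proof}

\begin{corollary}
In a homogeneous network that satisfies a3) with fixed $\varsigma>0$, let $\Theta$ be the
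infimum of the cost over all filters. With probability tending to one:
\[
\begin{array}{ll}
N^{1/9-o(1)}\le\log\Theta\le N^{5/6+o(1)}&\text{if }\mu=0,\\[2pt]
N^{1/90-o(1)}\le\log\Theta\le N^{5/6+o(1)}&\text{if }\mu^2\le\frac1{20}\log N,\\[2pt]
\log\Theta\le C\log N&\text{if }4\log N\le\mu^2\le N^2 .
\end{array}
\]
\end{corollary}

\noindent\textbf{Remark 1 - Why high-order filters do not escape the bound:} At one complex
frequency $s$, the whole bank of filters is just $N$ complex numbers. The much larger
number of random taps determines $\log|\det(I-FH)|$ approximately, for all values of these
numbers at once. The resulting formula has an order parameter $\rho\in[0,1]$. Consensus
keeps $\rho$ away from zero at low frequencies. Stability makes the log-determinant
harmonic in $s$, which allows $\rho$ to change only by a tiny amount per octave. Stability
and delay spread together force $\rho$ to be small at frequencies comparable to $1/\tau$.
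Very many octaves must therefore separate the convergence rate from $1/\tau$, unless the
peak factor is huge.

\smallskip
\noindent\textbf{Remark 2 - How much coherence is needed:} In the homogeneous network,
equalization cannot lower the Rician factor required for polynomial cost by more than a
constant factor. The required factor, of order $(\log N)/N$, is nevertheless much weaker
than the positivity assumed in \cite{SB}. At $\mu^2=4\log N$, almost half of the gains
$H_{ij}(0)$ are negative.

\smallskip
\noindent\textbf{Remark 3 - Scope of the lower bound:} Theorem \ref{main} concerns the
architecture (\ref{lti}), in which the transmitted signals themselves synchronize. It does
not cover scheduling, nonlinear receivers, or precoders that rescale the transmitted states
according to the realized fading. It also does not cover fading whose realization is the
same in both directions. The theorem thus gives a reason for the energy detectors of
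\cite{Mic,Yang,DCL}: under a1)--a3), with many neighbors and no line of sight, some departure
from (\ref{lti}) is necessary for polynomial cost.

\section{Examples and Conclusion}

Place the nodes at the points $p_i$ of a $\sqrt N\times\sqrt N$ grid with unit spacing. Let
$S_{ij}$ be proportional to $(r_0^2+|p_i-p_j|^2)^{-\nu/2}$, with a fixed path-loss exponent
$\nu>2$ and range $1\le r_0\le\sqrt N$. This kernel is a mixture of Gaussian kernels, so it is
positive semidefinite. After normalization, a2) holds with $\Delta$ of order $r_0^2$ and
$\kappa$ depending only on $\nu$. As in the simulations of \cite{SB}, let each delay be the
travel time plus $(l-1)T$, with travel times at most a fixed multiple of $T$. Take a fixed
power-delay profile with at least two paths, so that $\varsigma$ is a constant. With zero-mean
taps and $r_0=N^\epsilon$, every design costs at least $\exp(N^{2\epsilon/9-o(1)})$ with high
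probability. The simulations of \cite{SB} lie in a different regime. There every path has
Rician factor $4$, so $\mu^2$ is proportional to the number of neighbors and (\ref{bound}) is
void.

In summary, in the dense Gaussian networks considered here, local LTI equalization cannot
replace coherent combining at polynomial cost. In the homogeneous zero-mean case the least
cost is a stretched exponential. Its exponent, which lies between $1/9$ and $5/6$, remains
open. The bounds are asymptotic, and we have not optimized their constants.

\section{Appendix}

We take $\tau=1$. Constants $C,c>0$ depend only on $\kappa$ and may change from line to line.
Put
\[
\eta=(\log N/\Delta)^{1/3}.
\]
The three lemmas assume a1), a2), $\mu^2\le5\log N$, and that $\eta$ is below a small constant.
Since $\Delta\le N/\kappa$, $N$ is then large and $1/\Delta\le\eta^3$. A vector $Z\in\C^N$ is
identified with a diagonal matrix, $S^\circ$ is the off-diagonal part of $S$, and $\le$ between
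vectors or matrices is entrywise. For $x\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\kappa\textstyle\sum_ix_i\le\one^TSx\le(N\,x^TSx)^{1/2}.
\end{equation}

\noindent\textbf{A variational problem}: For $q\ge0$ and $0<b\le1$, let
\[
w(q)=\eta\one+Sq,\qquad \rho(q)=\frac{q^TSq}N,\qquad
\Psi_Z(q)=\frac1N\sum_i\log\bigl(|Z_i|^2+w_i(q)^2\bigr)-\rho(q),
\]
\[
\Phi_b(Z)=\sup_{q\ge0}\bigl\{\Psi_Z(q)-(b^{-1}-1)\rho(q)\bigr\}.
\]

\begin{lemma}\label{var}
For each $Z$, the function $\Psi_Z$ has a maximizer $q=q_Z$ with $\rho(q)<1$ and the following
properties.

\noindent i) If $q'\ge0$ and $\rho(q')\le1$, then
$\Psi_Z(q)-\Psi_Z(q')\ge(\rho(q')-\rho(q))^2/4$.

\noindent ii) $S\preceq\diag(|Z_i|^2+w_i(q)^2)$.

\noindent iii) If $\theta\ge2\eta$ and $|Z_i|\le\theta$ for at least $3\theta^2N/\kappa^2$
indices, then $\rho(q)\ge\theta^2/4$.
\end{lemma}

\begin{proof}
By Brouwer's theorem on $[0,1/\eta]^N$, there is $q>0$ with $q_i=w_i/(|Z_i|^2+w_i^2)$, where
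$w=w(q)$. Then $\rho(q)=\frac1N\sum_iq_i(w_i-\eta)<1$. Let $B=\diag(q_i/w_i)$. The nonnegative
matrix $BS$ satisfies $BSq\le q$, so its spectral radius is at most one. This gives ii), and
also $SBS\preceq S$.

For $q'=q+u\ge0$, put $x_i=B_{ii}(w_i(q')^2-w_i^2)$ and $D=\rho(q')-\rho(q)$. Then
\[
\textstyle\sum_ix_i=2q^TSu+u^TSBSu\le ND .
\]
By concavity of the logarithm,
\[
\Psi_Z(q)-\Psi_Z(q')=D-\tfrac1N\textstyle\sum_i\log(1+x_i)\ge D-\log(1+D).
\]
The right side is nonnegative, and it is at least $D^2/4$ for $-1<D\le1$. So $q$ is a maximizer
and i) holds.

For iii), let $x$ be the indicator of $\{i:|Z_i|\le\theta,\ w_i\le\theta\}$. By ii) and
(\ref{cs}), this set has at most $2\theta^2N/\kappa^2$ elements. Hence at least $\theta^2N$
indices have $|Z_i|\le\theta<w_i$, and each of them has $q_i(w_i-\eta)\ge1/4$.
\end{proof}

We record two consequences:
\begin{equation}\label{phib}
\Phi_b(Z)\ge\Phi_1(Z)-(b^{-1}-1),\qquad
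\Phi_{1/e}(Z)\le\Phi_1(Z)-\rho(q_Z)^2/16 .
\end{equation}
For the first, use $q_Z$ as a test vector. For the second, a vector $q'$ with
$\rho(q')\ge\rho(q_Z)/2$ loses $(e-1)\rho(q')$, and any other vector loses at least
$\rho(q_Z)^2/16$ by i).

\medskip
\noindent\textbf{The log-determinant, uniformly over the filters}: For $V\ge0$ with zero
diagonal, let $G_V$ have independent circular complex Gaussian entries with variances $V_{ij}$.
Define
\[
\ell_\eta(Y)=\tfrac1N\log\det(YY^*+\eta^2I),\qquad U(Z,V)=\E\,\ell_\eta(Z-G_V).
\]
The regularization comes from Girko's Hermitization method; see \cite{BCC} for its use on random
Laplacians. Evaluating such a quantity through a Hamilton--Jacobi equation is an idea of
Driver, Hall and Kemp \cite{DHK}.

\begin{lemma}\label{mean}
i) $U(Z,V)$ is nondecreasing in each $V_{ij}$, and $x\mapsto U(Z,e^xV)$ is convex with slope at
most one.

\noindent ii) $|U(Z,bS^\circ)-\Phi_b(Z)|\le2\eta$ for $0<b\le1$.

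\noindent iii) If $V$ is symmetric and $e^{-2}S^\circ\le V\le S^\circ$, then
$\E(\ell_{2\eta}-\ell_\eta)(Z-G_V)\le C\eta$.
\end{lemma}

\begin{proof}
If $A(z)$ is an analytic $N\times2N$ matrix of rank $N$, then $\log\det AA^*$ is subharmonic, by
the Cauchy--Binet formula. Apply this to $[Z-G_V,\ \eta I]$ after multiplying one entry, or all
entries, of $G_V$ by $z$. The expectation depends only on $|z|$, so it is nondecreasing and
convex in $\log|z|$. Also $U(Z,e^xV)\le x+O(1)$ as $x\to\infty$. This proves i), for any
positive regularization.

For $W=\diag(w)$ with $w\ge\eta\one$, let
\[
\mathcal M=\begin{pmatrix}W&Y\\-Y^*&W\end{pmatrix},\quad f=\log\det\mathcal M,\quad
R=\mathcal M^{-1},\quad p_i=R_{ii},\quad p_i'=R_{N+i,N+i}.
\]
Then $\|R\|\le1/\eta$ and $p_i,p_i'>0$, and $f=N\ell_{\eta'}(Y)$ when $W=\eta'I$.
Differentiation gives
\begin{equation}\label{der}
\frac{\partial f}{\partial w_i}=p_i+p_i',\qquad
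\frac{\partial^2f}{\partial Y_{ij}\partial\overline{Y_{ij}}}=p_ip_j',\qquad
\frac{\partial^2f}{\partial Y_{ij}^2}=-R_{N+j,i}^2 .
\end{equation}
Take $Y=Z-G_V$ with $V\le S^\circ$ symmetric. Transposition preserves the law of $Y$ and exchanges
$p$ and $p'$, so $\E p=\E p'=:u$. For a real unit vector $\phi$, the function $\phi^Tp$ is
$\sqrt2\eta^{-2}$-Lipschitz in $Y$ for the Frobenius norm. By the Gaussian Poincar\'e inequality,
its variance is at most $1/(\Delta\eta^4)$, and likewise for $p'$. Diagonalizing $S\succeq0$ and
using $\operatorname{tr}S\le N/\Delta$, we get
\begin{equation}\label{fac}
\Bigl|\sum_{i\ne j}S_{ij}\E[p_ip_j']-u^TSu\Bigr|
\le\frac N{\Delta^2\eta^4}+\frac N{\Delta\eta^2}\le2N\eta .
\end{equation}

For ii), let $\bar f(y,w)=\E f$ for $V=yS^\circ$, $0\le y\le b$. Gaussian integration by parts,
(\ref{der}) and (\ref{fac}) give $\nabla_w\bar f=2u$ and $|\partial_y\bar f-u^TSu|\le2N\eta$.
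Also $\bar f(0,w)=\sum_i\log(|Z_i|^2+w_i^2)$. Given $q\ge0$, follow the path
$w=\eta\one+(1-y/b)Sq$. Along it,
\[
d\bar f/dy\ge u^TSu-2u^TSq/b-2N\eta\ge-q^TSq/b^2-2N\eta .
\]
Integration gives $U\ge\Phi_b-2\eta$. Conversely, solve $dw/dy=-Su$ backward from $w(b)=\eta\one$.
A solution with $w\ge\eta\one$ exists because $u$ is continuous, bounded and positive. Along it,
$d\bar f/dy\le-u^TSu+2N\eta$. With $q=\int_0^bu\,dy$, we have $w(0)=\eta\one+Sq$ and
$\int_0^bu^TSu\,dy\ge q^TSq/b$. Hence $U\le\Phi_b+2\eta$.

For iii), take $W=\eta'I$ with $\eta\le\eta'\le2\eta$. The slope in i) is
$\frac1N\sum V_{ij}\E[p_ip_j']\le1$. By (\ref{fac}), $u^TSu\le CN$, so $\sum_iu_i\le CN$ by
(\ref{cs}). Finally, $\partial_{\eta'}\E\ell_{\eta'}=\frac2N\sum_iu_i\le C$.
\end{proof}

Let $V_{ij}(s)=\sum_lv_{ij}^{(l)}\exp(-2\tau_{ij}^{(l)}\re s)$ and
$\Omega=\{|s|\le1,\ \re s\ge0\}$. On $\Omega$, the matrix $V(s)$ is symmetric and lies between
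$e^{-2}S^\circ$ and $S^\circ$.

\begin{lemma}\label{unif}
With probability at least $1-N^{-N}$, we have $\|H(s)\|_F\le N$ for $|s|\le2$, and for all
$Z\in\C^N$ and $s\in\Omega$ the matrix $Y=Z-H(s)$ satisfies
\[
-C\eta\,(1+\log^+\|Y^{-1}\|)\le\tfrac1N\log|\det Y|^2-U(Z,V(s))\le C\eta .
\]
\end{lemma}

\begin{proof}
The law of the taps has a density with respect to the zero-mean law, with second moment at most
$e^{N\mu^2}\le N^{5N}$. By Cauchy--Schwarz, it suffices to treat zero means and obtain failure
probability at most $N^{-7N}$. Let $\xi$ be the vector of standardized taps.

Fix $Z$ and $s\in\Omega$, and let $\ell$ be $\ell_\eta$ or $\ell_{2\eta}$. Interpolate between the
channel matrix and an independent circular one by $\sqrt y\,H(s)+\sqrt{1-y}\,G_{V(s)}$. The
variances agree, so only the last derivative in (\ref{der}) contributes, with weights
$|\E H_{ij}(s)^2|\le1/\Delta$. Thus
\[
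|\E\ell(Y)-\E\ell(Z-G_{V(s)})|\le1/(\Delta\eta^2)\le\eta .
\]
Let $\sigma_k$ be the singular values of $Y$, and put
$\nu=\frac1N\sum_k\eta^2/(\sigma_k^2+\eta^2)$. Since $y\le\log(1+3y)$ on $[0,1]$, we have
$\nu\le\ell_{2\eta}-\ell_\eta$. Lemma \ref{mean} iii) then gives $\E\nu\le C\eta$.

The linear map $\xi\mapsto H(s)$ has norm at most $\Delta^{-1/2}$, and the vector of singular values
is $1$-Lipschitz in the Frobenius norm. Hence
\[
|\nabla_\xi\sqrt\nu|\le\frac1{\eta\sqrt{N\Delta}},\qquad
|\nabla_\xi\ell|\le\frac{2\sqrt\nu}{\eta\sqrt{N\Delta}} .
\]
We use the Maurey--Pisier inequality \cite{Pis}: for a locally Lipschitz function $\varphi$ of a
standard Gaussian vector and $p\ge2$,
$\|\varphi-\E\varphi\|_p\le C\sqrt p\,\|\,|\nabla\varphi|\,\|_p$. Take
$p=C_1N\log N=C_1N\Delta\eta^3$. A first application gives $\|\sqrt\nu\|_p\le C\sqrt\eta$. A second
gives $\|\ell-\E\ell\|_p\le C\eta$. By Markov's inequality,
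\begin{equation}\label{conc}
|\ell(Y)-\E\ell(Y)|\le C\eta
\end{equation}
except with probability $N^{-C_1N}$, where $C$ depends on $C_1$.

Next we make (\ref{conc}) uniform. The variable $H_*=\sup_{|s|\le2}\|H(s)\|_F$ is $C$-Lipschitz in
$\xi$, and $\E H_*\le C\sqrt N$ by Cauchy's formula on $|s|=3$. So $H_*\le N$ except with probability
$e^{-cN^2}$. Write $Z_i=\alpha_i/\beta_i$ with $|\alpha_i|^2+|\beta_i|^2=1$, and let
$A=[\alpha-\beta H(s),\ \eta\beta]$. Then $\frac1N\log\det AA^*$ differs from $\ell_\eta(Y)$ by a
nonrandom term. From $\|x\|\le\|x^*\alpha\|+\|x^*\beta\|$ we get $\sigma_{\min}(A)\ge\eta/(2+H_*)$.
Therefore $\log\det AA^*$ is Lipschitz in $(\alpha,\beta,s)$, with a constant polynomial in $N$ and
$H_*$, and its expectation is $N^C$-Lipschitz. The same holds with $2\eta$ in place of $\eta$. A net
of mesh $N^{-C}$ in this compact parameter set has at most $N^{CN}$ points. For $C_1$ large, a union
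bound gives (\ref{conc}) for all $Z$ and $s$.

On this event, $|\ell_\eta(Y)-U(Z,V(s))|\le C\eta$ and $\nu\le C\eta$ everywhere. To finish, apply
$\log(1+y)\le\frac y{1+y}(1+\log(1+y))$ to $y=\eta^2/\sigma_k^2$. It gives
\[
0\le\ell_\eta(Y)-\tfrac1N\log|\det Y|^2\le C\nu\,(1+\log^+\|Y^{-1}\|).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}}: Put $\Lambda=\log(MN/r)$ and
$\theta=\kappa^2e^{-\mu^2/2}/24$. The claim is equivalent to
\begin{equation}\label{goal}
\Lambda^3\eta\ge c\,\varsigma^2\theta^{12}.
\end{equation}
Since $\Lambda\ge\log2$, we may assume $\eta\le c_0\theta^{12}$ for a small constant $c_0$. Then
$\mu^2\le\log N$, the number $N\theta^2$ is large, and the lemmas apply.

The $d_i$ are independent Gaussian variables. Each has variance at most one and mean at most $\mu$
standard deviations from zero. Hence
$\Pr(|d_i|\le\theta/2)\ge e^{-\mu^2/2}\theta/3=8\theta^2/\kappa^2$. By Chernoff's bound, at least
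$4\theta^2N/\kappa^2$ nodes have $|d_i|\le\theta/2$, except with probability $e^{-\theta^2N}$. Fix
channels with this property and with those of Lemma \ref{unif}. The rest of the proof is
deterministic, and the filters are any that satisfy b1) and b2).

Let $\delta=c_1\theta^4$, with $c_1$ a small constant. Define
\[
s_k=\delta(2/3)^k,\qquad D_k=\{|s-s_k|\le s_k/2\},\qquad k=0,\dots,n,
\]
where $n$ is the least index with $s_n\le\delta r/(MN^3)$. Then $n\le C\Lambda$ and
$\log(1/s_n)\le C\Lambda$.

\smallskip
\emph{Step 1: stability gives a harmonic function.} Write $F_i=\beta_i/\alpha_i$, with
$\alpha_i,\beta_i$ analytic in $\C_+$ and without common zeros. Let $X=\alpha-\beta H$. By b2), both
$X^{-1}\beta=\Gamma$ and $X^{-1}\alpha=I+\Gamma H$ are analytic. Hence every column of $X^{-1}$ is
analytic, and $h=\frac1N\log|\det X|^2$ is harmonic in $\C_+$. Put $Z_i=\alpha_i/\beta_i$.

\smallskip
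\emph{Step 2: consensus fixes the filters at low frequency.} Choose $j$ with $|\gamma_j|\ge1/(2N)$.
Take $g_j=1/\gamma_j$ and $g_i=0$ for $i\ne j$. By b1), $s_n^2\hat x(s_n)=\one+\zeta$ with
$\|\zeta\|_\infty\le2NMs_n/r\le2\delta/N^2$. For $i\ne j$, equation (\ref{lti}) gives
\[
\alpha_i(s_n)(1+\zeta_i)=\beta_i(s_n)\,[H(s_n)(\one+\zeta)]_i .
\]
In particular $\beta_i(s_n)\ne0$. Cauchy's estimate gives $\|H(s_n)-H(0)\|_F\le Ns_n$, so the bracket
is within $3\delta$ of $d_i$. Thus $|Z_i(s_n)|<\theta$ for at least $3\theta^2N/\kappa^2$ indices.

Add an arbitrarily small constant to each $\beta_i$, so that no $\beta_i$ vanishes at any $s_k$. On the
compact set $\bigcup_kD_k$, the matrix $X$ stays invertible, with $\|X^{-1}\beta\|\le2M/|s|$. The strict
inequalities at $s_n$ persist. We keep the same notation. Let $q_k=q_{Z(s_k)}$ and $\rho_k=\rho(q_k)$.
Lemma \ref{var} iii) gives
\begin{equation}\label{low}
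\rho_n\ge\theta^2/4 .
\end{equation}
Let $\lambda=\frac1N\sum_i\log|\beta_i|^2$. Since $(Z-H)^{-1}=X^{-1}\beta$, Lemma \ref{unif} gives
\begin{equation}\label{near}
|h(s)-\lambda(s)-U(Z(s),V(s))|\le\varepsilon:=C\Lambda\eta
\end{equation}
on $\bigcup_kD_k$, outside the finitely many zeros of the $\beta_i$.

\smallskip
\emph{Step 3: the order parameter varies slowly.} On $D_k$ we have
$e^{-3s_k}S^\circ\le V(s)\le S^\circ$. By (\ref{near}), Lemma \ref{mean} and (\ref{phib}),
\[
|h(s)-\lambda(s)-\Phi_1(Z(s))|\le\varepsilon_k:=C(\varepsilon+s_k)\qquad\text{on }D_k .
\]
For fixed $q$, the function
\[
\lambda(s)+\Psi_{Z(s)}(q)=\frac1N\sum_i\log\bigl(|\alpha_i(s)|^2+w_i(q)^2|\beta_i(s)|^2\bigr)-\rho(q)
\]
is continuous and subharmonic. So $\varphi_k(s)=h(s)-\lambda(s)-\Psi_{Z(s)}(q_k)+\varepsilon_k$ is
superharmonic on $D_k$, and
\[
\varphi_k(s)\ge\Phi_1(Z(s))-\Psi_{Z(s)}(q_k)\ge0,\qquad\varphi_k(s_k)\le2\varepsilon_k .
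\]
The mean of $\varphi_k$ over $D_k$ is therefore at most $2\varepsilon_k$.

The set $D_k\cap D_{k+1}$ contains the disc with diameter $[s_k/2,s_k]$, which has at least a quarter of
the area of either disc. At some point $s$ of it, not a zero of any $\beta_i$, we have
$\varphi_k(s)+\varphi_{k+1}(s)\le16\varepsilon_k$. Both $q_k$ and $q_{k+1}$ then maximize $\Psi_{Z(s)}$ to
within $16\varepsilon_k$. Lemma \ref{var} i) gives $|\rho_k-\rho_{k+1}|\le16\sqrt{\varepsilon_k}$. Summing
over $k$,
\begin{equation}\label{chain}
|\rho_0-\rho_n|\le C\Lambda\sqrt\varepsilon+C\sqrt\delta .
\end{equation}
For small $c_1$, the last term is at most $\theta^2/16$. If $\rho_0\le\theta^2/8$, then (\ref{low}) and
(\ref{chain}) give $\Lambda^3\eta\ge c\theta^4$, and (\ref{goal}) follows. It remains to treat
$\rho_0>\theta^2/8$.

\smallskip
\emph{Step 4: the effect of the delay spread.} On a link with $S_{ij}>0$, the second derivative of
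$\log V_{ij}$ in $\re s\in[0,1]$ is four times the variance of the delays under exponentially tilted
weights. These weights are at least $e^{-2}$ times the original ones. By a3), the second derivative is
at least $\varsigma^2/2$. So the mean of $\log V_{ij}$ on $\partial D_0$ is at least
\[
\log V_{ij}(\delta)+\chi,\qquad\chi=\varsigma^2\delta^2/32 .
\]
Extend $\log V_{ij}$ harmonically from $\partial D_0$ to $D_0$, and write the extension as
$\log|o_{ij}|^2$ with $o_{ij}$ analytic. Put $o_{ij}=0$ for the other pairs, and
$\widetilde V_{ij}=|o_{ij}|^2$. Then $\widetilde V=V$ on $\partial D_0$, and
$\widetilde V(\delta)\ge e^\chi V(\delta)$.

Let $\Xi_{ij}$ be independent standard circular Gaussian variables, and let
$A=[\alpha-\beta\,(o_{ij}\Xi_{ij}),\ \eta\beta]$. This matrix is analytic in $s$ and has rank $N$. Hence
$\lambda+U(Z,\widetilde V)=\frac1N\E\log\det AA^*$ is subharmonic. By (\ref{near}) it is at most
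$h+\varepsilon$ on $\partial D_0$, and so also at the center $\delta$. Write $Z=Z(\delta)$ and
$V=V(\delta)$. Monotonicity, and (\ref{near}) at the center, give
\[
U(Z,e^\chi V)-U(Z,V)\le2\varepsilon .
\]
By Lemma \ref{mean} and (\ref{phib}), the left side is at least
\[
\chi\,[U(Z,V)-U(Z,V/e)]\ge\chi\,[\Phi_{e^{-2\delta}}(Z)-\Phi_{1/e}(Z)-4\eta]
\ge\chi\,[\rho_0^2/16-C\delta-4\eta].
\]
For small $c_0$ and $c_1$, this is at least $c\chi\theta^4$. Thus $\Lambda\eta\ge c\varsigma^2\theta^{12}$,
which proves (\ref{goal}).

\smallskip
\emph{Zero delays.} Here $H(s)=H(0)$ and $V(s)=S^\circ$. So Lemma \ref{unif} applies at every $s$, and
Step 3 holds with $\varepsilon_k=C\varepsilon$. Extend the chain of discs to negative $k$, until
$s_k\ge2MN^2$. This adds at most $C\Lambda$ steps. At the last point $\|(Z-H)^{-1}\|\le N^{-2}$, so every
$|Z_i|\ge N^2-N$. Since $w_i\le\eta+1/\eta$, we get $\rho_k\le\max_iw_i^2/|Z_i|^2\le\theta^2/8$. Step 3
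now gives $\Lambda^3\eta\ge c\theta^4$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}}: All statements below hold with probability tending to
one. Let $\mathbf L=\diag(d_i)-H(0)$ and $J(s)=(H(0)-H(s))/s$. We have
$\E\mathbf L=\mu(I-\one\one^T/N)$. The standard bounds on Gaussian maxima and Gaussian matrix norms give
$\|\mathbf L-\E\mathbf L\|\le\sqrt{3\log N}+3$. Also $\E\sum|a_{ij}^{(l)}|\le2N^2$, so Markov's inequality
gives $\|H(s)\|,\|J(s)\|\le N^3$ for $\re s\ge-1$.

\smallskip
\emph{Part i).} We have $\mathbf L\one=0$, and $x^T\mathbf Lx\ge\|x\|^2$ for $x\perp\one$. Take all gains
equal to $K=N^{-6}$. The block triangular form of $\mathbf L$ shows that $T_0(s)=s(sI+K\mathbf L)^{-1}$ is
analytic for $\re s\ge-K/2$, with $\|T_0\|\le1+2\|\mathbf L\|\le5N$ and $T_0\one=\one$. With the delays
present, $\dot x$ has transform $T(s)g/s$ and $s\Gamma=KT$, where $T=(I+KT_0J)^{-1}T_0$. On the same
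half-plane $T$ is analytic and $\|T-T_0\|\le1/2$. This gives b2).

Next, $T-I=-K(\diag(d_i)-H)T/s$. Hence $\mathbf LT(0)=0$, so $T(0)=\one\gamma^T$, and
$\gamma^T\one\ge1/2$. The same identity gives $\|(T-I)/s\|\le CKN^4/|s|^2$. Moving the Laplace inversion
contour to $\re s=-K/2$ yields b1), with $r=K/2$ and $M=N^C$.

\smallskip
\emph{Part ii).} Node $N$ will be a leader. A common fractional-order filter will leave only about
$N^{5/6}$ unstable modes, and node $1$ will cancel them. Stabilization from a single station goes back
to \cite{CM}, and the use of a conformal map to avoid forbidden loop gains goes back to \cite{Tan}.

Let $A$ be $\mathbf L$ without its last row and column. Put $\varrho=\log N$, so that
$\|A\|\le\varrho$.

\smallskip
\emph{Conditioning.} Row $i$ of $A$ determines $(H_{ij}(0))_{j\ne i}$ through a linear map of norm at most
$\sqrt N$. So the rows are independent Gaussian vectors with covariance at least $N^{-2}I$. We may write
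$A=A_0+G/N$, where $G$ has independent standard real Gaussian entries and is independent of $A_0$.

We use the following consequence of the eigenvalue-gap and condition-number bounds in \cite{BGKS}. For
each $a>0$ there is $C$ such that, if $A_0$ is a real $m\times m$ matrix with $\|A_0\|\le m^a$ and
$m^{-a}\le\sigma\le1$, then with probability $1-o(1)$, uniformly in $A_0$ and $\sigma$, the eigenvalues of
$A_0+\sigma G$ are $m^{-C}$-separated and it has an eigenvector matrix with condition number at most $m^C$.
This applies to $A$, and to the block $A'$ in
$A=\bigl(\begin{smallmatrix}A_{11}&b^T\\b'&A'\end{smallmatrix}\bigr)$. Hence
\[
R(z)=(zI+A)^{-1}=\sum_k\frac{P_k}{z-z_k},
\]
with rank-one projectors satisfying $\|P_k\|\le N^C$, and $N^{-C}$-separated poles. By Gaussian
anticoncentration, each row of $A$ is at distance at least $N^{-3}$ from the span of the others. So
$|z_k|\ge N^{-C}$.

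We also have $|(P_k)_{11}|\ge N^{-C}$. Indeed, conditioning on $A'$ and using anticoncentration,
$|b^Tv|\ge N^{-3}$ for every unit eigenvector $v$ of $A'$. Let $(u_1,u')$ be a unit eigenvector of $A$ for
the eigenvalue $-z_k$. Then $\|(z_kI+A')u'\|\le\varrho|u_1|$ and $|b^Tu'|\le2\varrho|u_1|$. The first
inequality puts $u'$ within $N^C|u_1|$ of a multiple of one such $v$. The second then forces
$|u_1|\ge N^{-C}$. The same argument applies to left eigenvectors, and the claim follows.

\smallskip
\emph{Few poles lie near the real axis.} The poles occur in conjugate pairs, so for $y>0$
\begin{equation}\label{jensen}
\pi\sum_k(y-|\im z_k|)^+=\int_{\mathbb R}\log\left|\frac{\det((x+\mathrm iy)I+A)}{\det(xI+A)}\right|dx .
\end{equation}
Apply Lemmas \ref{var}--\ref{unif} to the first $N-1$ nodes, with $\Delta=N$, $\kappa=1/2$, $s=0$ and
$Z_i=d_i+x+\mathrm iy$. Here $S=\one\one^T/N$, so Lemma \ref{var} ii) says that
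$\sum_i(|Z_i|^2+w_i^2)^{-1}\le N$ at the maximizer. Consequently $\Phi_1(Z)$, a Lipschitz function of
$y^2$, has derivative at most $2$ almost everywhere.

For $|x|\le2\varrho$, the integrand in (\ref{jensen}) is therefore at most
$CN(y^2+\eta+\eta\log^+\|R(x)\|)$. The integral of $\log^+\|R(x)\|$ over this interval is at most
$C\varrho\log N$. For $|x|>2\varrho$, the integrand equals
$\frac12\sum_k\log|1+y^2/(x-z_k)^2|\le2Ny^2/x^2$. Take $y=\sqrt\eta$, and let
$\mathcal K=\{k:|\im z_k|\le y/2\}$. Then
\[
n:=|\mathcal K|\le CN\sqrt\eta\,\log^2N\le CN^{5/6}(\log N)^{13/6}.
\]

\emph{Cancelling these poles.} Define the real proper rational function
\[
\phi(z)=\sum_{k\in\mathcal K}\frac{z(z-z_k)}{z_k\,(P_k)_{11}}
\Bigl(\frac{z_k+2\varrho}{z+2\varrho}\Bigr)^{2n}
\prod_{j\in\mathcal K\setminus\{k\}}\Bigl(\frac{z-z_j}{z_k-z_j}\Bigr)^2 .
\]
It satisfies $\phi(0)=0$. For $k\in\mathcal K$, it satisfies $\phi(z_k)=0$ and $\phi'(z_k)=1/(P_k)_{11}$.
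Let $\psi=\phi/(1-\phi R_{11})$, which is proper and vanishes at $0$. By the Sherman--Morrison formula,
\[
\Gamma_0(z):=(zI+A+\psi(z)e_1e_1^T)^{-1}=R(z)-\phi(z)R(z)e_1e_1^TR(z).
\]
Since $P_ke_1e_1^TP_k=(P_k)_{11}P_k$, the poles indexed by $\mathcal K$ cancel. Thus $\Gamma_0$ is analytic on
\[
\Sigma=\{\re z\ge-1,\ |\im z|\le y/4\}\cup\{|z|\ge3\varrho\},
\]
and $(1+|z|)\|\Gamma_0(z)\|\le B:=N^{C(n+1)}$ there. This bound is direct outside disjoint discs of radius
$N^{-C}$ around the $z_k$. Inside the discs that meet $\Sigma$, it follows from the maximum principle.

\smallskip
\emph{The filters.} Put $a=y/(100\varrho)$, $\omega=1/(2N^3B)$, $\omega_0=a\omega N^{-1/a}$, and
\[
z(s)=(1+s/\omega_0)^a(1+s/\omega)^{1-a}-1,\qquad\re s\ge-\omega_0/2 .
\]
If $|s|\le a\omega$, then $|\arg(1+z(s))|\le4a$. If $|s|\ge a\omega$, then $|1+z(s)|\ge N/2$. In both cases
$z(s)\in\Sigma$. Moreover $|1+z(s)|\ge|s|/\omega$, so $\|s\Gamma_0(z(s))\|\le\omega B$.

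Take $F_N=0$ and $Q_N=1/s^2$. For $i<N$ take $Q_i=0$, and
\[
\frac1{F_1(s)}=d_1+z(s)+\psi(z(s)),\qquad \frac1{F_i(s)}=d_i+z(s)\quad(1<i<N).
\]
These functions are real and meromorphic, and they are $O(1/|s|)$ at infinity, so they define causal
filters. Let $J_*$ be $J$ without its last row and column. Then $\Gamma=\diag(\Gamma_*,0)$, where
\[
\Gamma_*(s)=\bigl(I+s\Gamma_0(z(s))J_*(s)\bigr)^{-1}\Gamma_0(z(s)).
\]
By the choice of $\omega$, this matrix is analytic for $\re s\ge-\omega_0/2$, with $\|s\Gamma_*\|\le1$. So
b2) holds.

The leader has $\dot x_N=g_N$. The derivatives of the other nodes have transform
$\Gamma_*(s)h_N(s)g_N/s$, where $h_N=(H_{iN})_{i<N}$. Its norm is at most $N^3|g_N|/|s|^2$, and its residue
at $0$ is $A^{-1}h_N(0)g_N=g_N\one$. Moving the inversion contour to $\re s=-\omega_0/2$ gives b1), with
$\gamma=e_N$, $r=\omega_0/2$ and $M=N^3/\omega_0$. Finally, for large $N$,
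\[
\log(M/r)\le C(n+1/a)\log N\le N^{5/6}\log^4N. \tag*{$\square$}
\]

\end{document}
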